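# Fairness Auditing: Tight Bounds on Company Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit inspects a limited number of predictions, and a company can change all the others once its model is certified. Verma, Manisha and Gujar recently modeled this as a min-max game. They gave lower bounds on the resulting increase in demographic parity violation, for a budgeted auditor and for a budgeted $\alpha$-tolerant auditor.

We prove stronger lower bounds and construct audit sets that match them. For two sensitive groups, we determine (i) the exact value of the budgeted game, and (ii) the value of the $\alpha$-tolerant game up to a rounding term of order $1/(\alpha s_{\min})$, where $s_{\min}$ is the size of the smaller group. The second result assumes that the budget, and the count of each prediction in each group, are at least of order $1/\alpha$. We also solve the budgeted game, and the small-budget tolerant game, up to rounding for any number of groups.

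Finally, we evaluate the formulas on concrete instances. With equal groups, preventing manipulation takes twice the budget that the earlier bound suggests, and a tolerance requirement can double it again.

## 1 Introduction

Models used in hiring, lending and similar decisions are increasingly subject to fairness audits. An audit is useful only if its conclusion also holds for the model that is later deployed.

The auditor, however, sees only part of the model's behavior. A company that preserves the inspected predictions can replace the rest without contradicting the audit record [2, 3].

Verma, Manisha and Gujar [1] measured this freedom by the worst-case increase in demographic parity (DP) violation after an audit of $B$ samples. They showed that the increase is at least $(N-B)/s_{\max}$. Here $N$ counts the predictions whose reversal widens the existing gap, and $s_{\max}$ is the size of the larger group. They also gave bounds for an auditor whose sample must reproduce the model's DP violation within $\alpha$. Their analysis considers only manipulations that favor the group that is already privileged, and so it does not settle the following question:

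> *Exactly how much manipulation survives the best possible audit?*

We answer this question in the model of [1]. Since the DP violation is an absolute value, the company can also gain by reversing the gap. The auditor must therefore defend every ordered pair of groups with a single budget.

Our main results are matching lower and upper bounds.

- **Theorem 1** solves the budgeted game, exactly for two groups and up to rounding for any number. It implies the bound of [1] with $B/s_{\max}$ replaced by $B/n$, where $n$ is the size of the dataset.
- **Theorem 2** solves the two-group $\alpha$-tolerant game up to rounding. This game is non-convex.
- **Theorem 3** gives a closed-form tolerant bound for any number of groups. It is tight for small budgets and shows when the tolerance requirement is costly.
- **Proposition 1** gives the exact value for balanced audit sets on equal groups.

We then use the formulas to illustrate the effects of budget, group imbalance and tolerance.

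**Related Work.** Yan and Zhang [2] introduced manipulation-proof auditing and characterized its deterministic query complexity by a recursion over version spaces. The two games that we solve were defined in [1].

The closest other result is Theorem 1 of Godinot et al. [3]. For two groups and an unrestricted company, it states that the signed gaps consistent with an audit have diameter $2-m_0-m_1$, where $m_i$ is the audited fraction of group $i$. Halving this diameter gives two of the four terms in our Theorem 1 when there are two groups. In particular, the factor of two for equal groups already follows from [3] as a lower bound. The diameter does not determine the value for unequal groups (see Section 5), and it does not account for the tolerance constraint.

Other work changes the protocol, using auditor priors [4], hidden audit sets [5], property-preserving updates [6], comparison queries across several groups [7], or multiple auditors [8]. We keep the protocol of [1] fixed.

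Three of our tools are classical. The range of a partly observed rate is Manski's worst-case bound [9]. The square-root split in Theorem 2 is the calculation behind Neyman allocation [10]. Searching the boundary of a polytope to optimize a sum of two ratios is a standard approach in fractional programming [11]. We prove everything that we use.

## 2 Preliminaries

We use the notation of [1], extended to $K\ge2$ groups, and write $t_+=\max(t,0)$.

### 2.1 Classification Setup

The dataset $D$ consists of $n$ samples, partitioned into nonempty sensitive groups $D_0,\dots,D_{K-1}$. A classifier is a map $h:D\to\{0,1\}$.

**Demographic Parity.** If $S\subseteq D$ meets every group, the DP violation of $h$ on $S$ is

$$\Delta(S,h)=\max_{i\ne j}\left(\frac{\sum_{x\in S\cap D_i}h(x)}{|S\cap D_i|}-\frac{\sum_{x\in S\cap D_j}h(x)}{|S\cap D_j|}\right).$$

We put $\Delta(h)=\Delta(D,h)$. For $K=2$, this is the absolute gap used in [1].

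### 2.2 Auditing Setup

The company submits a classifier $h^\star$, and the auditor records its predictions on an audit set $S$. The company then deploys any classifier that agrees with $h^\star$ on $S$. As in [1, 3], it can realize every labeling of $D$.

**Group-wise notation.** Let $X_{ij}=\{x\in D_i:h^\star(x)=j\}$, $x_{ij}=|X_{ij}|$ and $x_{\min}=\min_{i,j}x_{ij}$. Group $i$ has size $s_i$ and positive rate $r_i=x_{i1}/s_i$. The extreme group sizes are $s_{\min}$ and $s_{\max}$. Fix a largest group $g$, and set

$$\delta=\Delta(h^\star),\qquad \kappa=(2s_{\max}-n)_+,\qquad p=\min_{i\ne g}r_i,\qquad q=\min_{i\ne g}(1-r_i).$$

Thus $\kappa$ is the margin by which the largest group outnumbers all the others together. When $K=2$, we number the groups so that $r_0\ge r_1$, and we put $N=x_{00}+x_{11}$.

## 3 Formulation for Worst-case Analysis

The auditor moves first, with an integer budget $B$, under one of two constraints.

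- **Budgeted Audit.** The admissible sets are $\mathcal S_B=\{S\subseteq D:|S|\le B\}$.
- **Budgeted $\alpha$-Tolerant Audit.** For $\alpha>0$, the family $\mathcal S_{B,\alpha}$ consists of the sets $S\in\mathcal S_B$ that meet every group and satisfy $|\Delta(S,h^\star)-\delta|\le\alpha$.

**Company Objective.** The company maximizes the increase in DP violation. The worst-case deviations are

$$\mathrm{WCD}_B=\min_{S\in\mathcal S_B}\ \max_{h:\,h|_S=h^\star|_S}\big(\Delta(h)-\delta\big),\qquad \mathrm{WCD}_{B,\alpha}=\inf_{S\in\mathcal S_{B,\alpha}}\ \max_{h:\,h|_S=h^\star|_S}\big(\Delta(h)-\delta\big),$$

with $\inf\emptyset=\infty$. These definitions let $S$ depend on $h^\star$. A lower bound on them therefore holds for every admissible audit set, including one chosen adaptively or at random.

## 4 Determining the Limits of Budget-Constrained Fairness Audits

This section states the results and explains the ideas behind them. Full proofs are in Appendix A.

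### 4.1 Budgeted Audits

**Manipulation Strategy.** Given $S$, let $u_i=|S\cap X_{i0}|/s_i$ and $v_i=|S\cap X_{i1}|/s_i$. The deployed positive rate of group $i$ lies in $[v_i,1-u_i]$. The company can reach either endpoint, independently in each group. Hence

$$\max_{h:\,h|_S=h^\star|_S}\Delta(h)=1-W(S),\qquad W(S):=\min_{i\ne j}\,(u_i+v_j).\tag{1}$$

We call $W(S)$ the *coverage* of $S$. In both games, the auditor's task is to maximize it.

**Theorem 1 (Value of the Budgeted Audit).** *Define*

$$w_B=\min\left\{1-\delta,\ \ \frac{B}{n-\kappa},\ \ \frac{B+\kappa\min(p,q)}{n},\ \ \frac{B+\kappa(p+q)}{n+\kappa}\right\}.$$

*(a) For every $K\ge2$,*

$$1-\delta-w_B\ \le\ \mathrm{WCD}_B\ <\ 1-\delta-w_B+\frac2{s_{\min}}.$$

*Moreover, $\mathrm{WCD}_{B+2K}\le1-\delta-w_B$.*

*(b) For $K=2$ and $0\le w\le1-\delta$, we have $\mathrm{WCD}_B\le1-\delta-w$ if and only if*

$$B\ \ge\ \big\lceil s_{\max}w-\kappa\min(w,p)\big\rceil+\big\lceil s_{\max}w-\kappa\min(w,q)\big\rceil.$$

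*In particular, if $s_0=s_1=s$, then $\mathrm{WCD}_B=(N-\lfloor B/2\rfloor)_+/s$.*

*(c) For $K=2$,*

$$\mathrm{WCD}_B\ \ge\ \frac N{s_{\max}}-\frac Bn.$$

**Interpretation.** Since $n>s_{\max}$, part (c) strictly improves the bound $(N-B)_+/s_{\max}$ of [1, Theorem 1] on every instance with $0<B\le N$. That bound is valid, but it is not tight for equal groups, contrary to what is stated there.

If no group is a strict majority, the value is $(1-\delta-B/n)_+$ up to rounding, whatever the number and sizes of the groups. If there is a majority, the auditor can do better by concentrating on the other groups. The last two terms of $w_B$ describe what happens when those groups run out of positive or negative predictions.

**Proof sketch.** Suppose that every group other than $g$ has $u_i\ge a$ and $v_i\ge b$, with both minima attained. Coverage $w$ then forces $u_g\ge w-b$ and $v_g\ge w-a$. Raising $a$ or $b$ saves samples in $g$ and spends samples in all the other groups, which is worthwhile exactly when $g$ is a majority. For two groups, the two constraints in (1) involve disjoint samples, so each can be met greedily.

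### 4.2 Budgeted $\alpha$-Tolerant Audits

The tolerance constraint involves ratios of sample counts, and it makes the auditor's problem non-convex. For two groups, a short list of allocations nevertheless decides whether a given coverage is achievable.

Let $K=2$, $c^+=(1-r_0,\ r_1)$ and $c^-=(r_0,\ 1-r_1)$. These vectors give the fraction of each group that lies in $X_{00}\cup X_{11}$ and in $X_{01}\cup X_{10}$, respectively. For a sign $\sigma\in\{+,-\}$ and $0<w\le w_B$, define a segment and a polygon in $\mathbb R^2$:

$$T=\{y:\ 0\le y\le c^{\sigma},\ y_0+y_1=w\},\qquad Q=\{z:\ 0\le z\le c^{-\sigma},\ z_0+z_1\ge w\}.$$

A pair $(y,z)$ describes the audited fractions of the two sets. It uses $n_i=s_i(y_i+z_i)$ samples from group $i$. Call $(y,z)\in T\times Q$ a *candidate* in either of the following cases.

- **Type I.** The point $y$ is an endpoint of $T$. Among the points of $Q$ with $n_0+n_1=B$, the point $z$ brings $n_0$ closest to $B\sqrt{s_0y_0}\big/\big(\sqrt{s_0y_0}+\sqrt{s_1y_1}\big)$.
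- **Type II.** The point $z$ is a vertex of $Q$, and $y$ is an endpoint of the segment $\{y\in T:n_0+n_1\le B\}$.

Since $Q$ has at most five vertices, there are at most twelve candidates. Let $\Lambda_\sigma(w)$ be the least value over them of

$$f(y,z)=\frac{y_0}{y_0+z_0}+\frac{y_1}{y_1+z_1},\qquad\text{where }0/0:=0.$$

Set $\Lambda_\sigma(0)=0$. From now on, let $L=\lceil2/\alpha\rceil$.

**Theorem 2 (Value of the Budgeted $\alpha$-Tolerant Audit).** *Let $K=2$, and let $w_{B,\alpha}$ be the largest $w\in[0,w_B]$ such that*

$$\min_\sigma\Lambda_\sigma(w)\le1-\delta+\alpha\qquad\text{and}\qquad\max_\sigma\Lambda_\sigma(w)\le1+\delta+\alpha.\tag{2}$$

*Then, on every instance,*

$$\mathrm{WCD}_{B,\alpha}\ \ge\ 1-\delta-w_{B,\alpha}.$$

*If $B\ge2L$ and $x_{\min}\ge L$, then also*

$$\mathrm{WCD}_{B,\alpha}\ \le\ 1-\delta-w_{B,\alpha}+\frac{L+4}{s_{\min}}.$$

**Interpretation.** The first inequality in (2) says that some allocation with coverage $w$ reports a large enough gap. The second says that some allocation reports a small enough gap. Both functions $\Lambda_\sigma$ are nondecreasing, so $w_{B,\alpha}$ can be found by bisection with a constant number of operations per step. The rounding term corresponds to $O(1/\alpha)$ individual predictions, and its order cannot be reduced (Remark 1).

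**Proof sketch.** We first allow fractional samples. The allocations with coverage at least $w$ and cost at most $B$ form a connected set, so their signed gaps fill an interval. A perturbation argument shows that its endpoints, $\Lambda_-(w)-1$ and $1-\Lambda_+(w)$, are attained at candidates. We then round the counts in a direction that preserves the tolerance constraint.

When the budget is too small to exhaust any set $X_{ij}$, the value has a closed form for any number of groups. Let $\tau=(\delta-\alpha)_+$ be the smallest violation that the auditor may report, and let $\omega=\tau/(1-\tau)$.

**Theorem 3 (Closed Form for Any Number of Groups).** *For $K\ge2$, define*

$$\Gamma=\min_{0\le e\le1}\Big\{n+(n-2s_{\max})\,e+s_{\min}(\omega-e)_+\Big\}.$$

*Then $\mathrm{WCD}_{B,\alpha}\ge1-\delta-B/\Gamma$. If $KL\le B\le x_{\min}$, the two sides differ by at most $(L+4)/s_{\min}$. For $K=2$, the bound reads*

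$$\mathrm{WCD}_{B,\alpha}\ \ge\ 1-\delta-\frac{B}{s_{\min}}\min\Big\{\frac12,\ 1-\delta+\alpha\Big\}.$$

**Interpretation.** The quantity $\Gamma$ is the number of samples needed per unit of coverage. The minimum is attained at $e=0$, $e=\min(\omega,1)$ or $e=1$. It equals the budget-only rate $n-\kappa$ exactly when $\tau=0$, or when $\tau\le1/2$ and $s_{\max}\ge n/2$.

With two groups and a small budget, tolerance therefore costs nothing beyond rounding until $\delta$ exceeds $1/2+\alpha$. If every group holds less than half of the data, it has a cost as soon as $\delta$ exceeds $\alpha$.

**Proof sketch.** Coverage $w$ forces the audited fractions of any two groups to sum to at least $2w$. Reporting a gap of at least $\tau$ forces one of the fractions to be at least $w/(1-\tau)$. The cheapest fractions with both properties cost $\Gamma w$, and an explicit allocation realizes them.

### 4.3 Practical Variant: Balanced Audit Sets

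An optimal audit may sample the groups very unevenly. Following [1], we also consider audit sets that take the same number of samples from both groups.

**Proposition 1 (Value of the Balanced $\alpha$-Tolerant Audit).** *Let $K=2$, $s_0=s_1=s$ and $B=2\ell$, where $\ell$ is an integer with $1/\alpha\le\ell\le s$. If the auditor is restricted to balanced sets in $\mathcal S_{B,\alpha}$, the value of the game is exactly*

$$\frac{\big(N-\lfloor\tfrac B2(1-\tau)\rfloor\big)_+}{s}.$$

**Interpretation.** For equal groups, [1, Proposition 1] gives the lower bound $(N-\frac B2(1+\delta+\alpha))/s$. The exact coefficient is $1-\tau$ rather than $1+\delta+\alpha$. An audit set that leans toward $X_{00}\cup X_{11}$ leaves the opposite direction exposed, so the auditor gains nothing by leaning further.

## 5 Illustrating the Theoretical Limits

The values depend only on the counts $x_{ij}$, so we evaluate them directly.

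**Effect of Group Imbalance.** Take $s_0=1000$, $s_1=9000$, $r_0=0.15$, $r_1=0.1$ and $B=1000$. The lower bound of [1, Theorem 1] is about $0.083$, and the diameter formula of [3] gives $0.45$. By Theorem 1, the exact value is $0.73$.

**Effect of Audit Budget.** Let $s_0=s_1=s$ and $x_{00}=x_{11}=sY$, so that $\delta=1-2Y$. Suppose that $\tau\ge1/2$, and put $b=B(1-\tau)/s$. Appendix A.5 shows that

$$1-\delta-w_{B,\alpha}=\begin{cases}2Y-b,&b\le Y,\\ 2\sqrt{bY}-b,&Y\le b\le4Y,\\ 0,&b\ge4Y.\end{cases}\tag{3}$$

The middle piece is concave and starts with slope zero. Additional budget is at first almost useless there, and then has increasing returns.

The table uses $s=10{,}000$, $\delta=0.6$ and $\alpha=0.1$. Negative bounds are shown as zero.

| Budget $B$ | 2,000 | 4,000 | 6,250 | 9,000 | 16,000 |
|---|---|---|---|---|---|
| Budgeted: bound of [1] | 0.20 | 0 | 0 | 0 | 0 |
| Budgeted: exact value | 0.30 | 0.20 | 0.0875 | 0 | 0 |
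| Tolerant: value within 0.0024 | 0.30 | 0.20 | 0.1875 | 0.15 | 0 |
| Balanced: bound of [1] | 0.23 | 0.06 | 0 | 0 | 0 |
| Balanced: exact value | 0.35 | 0.30 | 0.2438 | 0.175 | 0 |

**Effect of Fairness Tolerance.** For equal groups, [1, Theorem 2] states the lower bound $(N-B+x_{10})/s$, under feasibility conditions that it does not list. Those conditions must exclude the following instance, although both allocation fractions in its proof lie in $(0,1)$.

Take $(x_{00},x_{01},x_{10},x_{11})=(350,650,400,600)$, $\alpha=0.15$ and $B=600$. The stated expression equals $0.75$. Auditing 150 samples from each $X_{ij}$ is admissible, and by (1) it leaves a deviation of only $0.65$. This is optimal by Theorem 1(b), so tolerance costs nothing here. In general, under the size conditions of Theorem 2, no valid lower bound can exceed ours by more than the rounding term.

## 6 Discussion and Conclusion

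The results identify what limits an audit against an unrestricted company. The auditor must defend both directions of every gap, and the cost of doing so depends on whether one group is a majority. A tolerance requirement adds to this cost only when no cheapest defense reports an acceptable gap.

Some questions remain. For $K\ge3$ and $B>x_{\min}$, Lemma 3 reduces the tolerant game to a fractional program, but we have no closed form for it. Our upper bounds also use the fact that the games of [1] let the audit set depend on $h^\star$. An auditor that must discover predictions by querying may do worse, while a company with a restricted hypothesis class may achieve less.

## References

[1] R. Verma, P. Manisha, and S. Gujar. Fairness auditing: Lower bounds on company manipulation. arXiv:2608.00568, 2026.

[2] T. Yan and C. Zhang. Active fairness auditing. In *ICML*, pages 24929–24962, 2022.

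[3] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo, and F. Taïani. Under manipulations, are some AI models harder to audit? In *SaTML*, pages 644–664, 2024.

[4] J. Garcia Bourrée, A. Godinot, M. de Vos, M. Vujasinovic, S. Biswas, G. Trédan, E. Le Merrer, and A.-M. Kermarrec. Robust ML auditing using prior knowledge. arXiv:2505.04796, 2025.

[5] A. Godinot, S. Azogagh, J. Ferry, and S. Gambs. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365, 2026.

[6] A. Ajarra and D. Basu. Auditing fairness under model updates: Fundamental complexity and property-preserving updates. arXiv:2601.05909, 2026.

[7] A. Ajarra and D. Basu. Efficient active auditing of multi-group fairness with bias probes. arXiv:2609.40034, 2026.

[8] S. Biswas, J. Garcia Bourrée, A.-M. Kermarrec, Palak, and M. de Vos. Robust decentralized fairness auditing. arXiv:2610.10199, 2026.

[9] C. F. Manski. Anatomy of the selection problem. *Journal of Human Resources*, 24(3), 1989.

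[10] J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97(4), 1934.

[11] A. Cambini, L. Martein, and S. Schaible. On maximizing a sum of ratios. *Journal of Information and Optimization Sciences*, 10(1), 1989.

## A Omitted Proofs

We work with a fractional version of audit sets. A *plan* is a pair $(m,\theta)\in[0,1]^K\times[0,1]^K$ such that

$$u_i:=m_i(1-\theta_i)\le1-r_i,\qquad v_i:=m_i\theta_i\le r_i\qquad\text{for all }i.$$

Here $m_i$ is the audited fraction of group $i$, and $\theta_i$ is the positive rate observed in it. A plan is determined by $(u,v)$, except that $\theta_i$ is free when $m_i=0$.

The *cost* of a plan is $\sum_is_im_i$. Its *coverage* is $\min_{i\ne j}(u_i+v_j)$, and its *reported gap* is $R=\max_i\theta_i-\min_i\theta_i$. It is *tolerant* if $|R-\delta|\le\alpha$. Every audit set $S$ gives a plan of cost $|S|$ and coverage $W(S)$, and this plan is tolerant if $S\in\mathcal S_{B,\alpha}$.

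### A.1 Proof of Theorem 1

**Lemma 1 (Audited Fractions).** *Suppose that a plan has coverage at least $w>0$, and let $i_0$ minimize $m_i$. Then there is $e\in[0,1]$ such that $m_{i_0}\ge(1-e)w$ and $m_i\ge(1+e)w$ for all $i\ne i_0$.*

*Proof.* For $i\ne j$, we have $m_i+m_j=(u_i+v_j)+(u_j+v_i)\ge2w$. If $m_{i_0}\ge w$, take $e=0$. Otherwise, take $e=1-m_{i_0}/w$. ∎

**Lemma 2 (Cost of Coverage).** *Every plan has coverage at most $1-\delta$. For $0\le w\le1-\delta$, the least cost of a plan with coverage at least $w$ is*

$$C(w)=(n+\kappa)w-\kappa\big(\min(w,p)+\min(w,q)\big).$$

*Proof.* Choose $i\ne j$ with $r_i-r_j=\delta$. Then $u_i+v_j\le1-r_i+r_j=1-\delta$, which proves the first claim. For the second, we may assume $w>0$.

**Case 1: $\kappa=0$.** By Lemma 1, the cost is at least $w\,[\,n+(n-2s_{i_0})e\,]\ge nw$.

Conversely, $w\le(1-\max_ir_i)+\min_ir_i$. We can therefore write $w=a+b$ with $0\le a\le1-\max_ir_i$ and $0\le b\le\min_ir_i$. Setting $(u_i,v_i)=(a,b)$ in every group gives coverage $w$ at cost $nw$.

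**Case 2: $\kappa>0$.** Given a plan with coverage at least $w$, let

$$a=\min\big(w,\ \min_{i\ne g}u_i\big)\le\min(w,q),\qquad b=\min\big(w,\ \min_{i\ne g}v_i\big)\le\min(w,p).$$

Then $u_g\ge w-b$ and $v_g\ge w-a$. The cost is at least

$$s_{\max}(2w-a-b)+(n-s_{\max})(a+b)=(n+\kappa)w-\kappa(a+b)\ \ge\ C(w).$$

Conversely, take $a=\min(w,q)$ and $b=\min(w,p)$. Set $(u_i,v_i)=(a,b)$ for $i\ne g$, and $(u_g,v_g)=(w-b,w-a)$. This is a plan: $r_g-p\le\delta$ gives $(w-p)_+\le1-r_g$, and $(1-q)-r_g\le\delta$ gives $(w-q)_+\le r_g$. Its cost is $C(w)$. Pairs involving $g$ have $u_i+v_j=w$. All other pairs have $u_i+v_j=a+b\ge w$, because $p+q\ge1-\delta\ge w$. ∎

*Proof of Theorem 1.* **(a)** Expanding the minima gives

$$C(w)=\max\big\{(n-\kappa)w,\ \ nw-\kappa\min(p,q),\ \ (n+\kappa)w-\kappa(p+q)\big\}.$$

Hence $w_B$ is the largest coverage of a plan of cost at most $B$, and (1) gives the lower bound.

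Take a plan that attains $w_B$. Rounding all the counts $s_iu_i$ and $s_iv_i$ down gives a set in $\mathcal S_B$ with coverage greater than $w_B-2/s_{\min}$. Rounding them up respects the integer limits $x_{ij}$, keeps the coverage at least $w_B$, and adds at most $2K$ samples.

**(b)** Give each sample of group $i$ weight $1/s_i$. Then $W(S)\ge w$ if and only if $S$ has weight at least $w$ in each of the disjoint sets $X_{00}\cup X_{11}$ and $X_{01}\cup X_{10}$. Their total weights are $1-\delta$ and $1+\delta$, so both requirements can be met.

The group other than $g$ contributes weight $c=p$ to one of these sets and $c=q$ to the other. In each set, it is optimal to take the heaviest samples first. This uses $\lceil s_{\min}w\rceil$ samples if $w\le c$, and $s_{\min}c+\lceil s_{\max}(w-c)\rceil$ otherwise. Since $\kappa=s_{\max}-s_{\min}$ and $s_{\min}c$ is an integer, both expressions equal $\lceil s_{\max}w-\kappa\min(w,c)\rceil$.

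For equal groups, the condition becomes $sw\le\lfloor B/2\rfloor$, and $1-\delta=N/s$.

**(c)** For one of $c\in\{p,q\}$, we have

$$1-\delta=\frac{x_{00}}{s_0}+\frac{x_{11}}{s_1}=\frac{N+\kappa c}{s_{\max}}.$$

Subtracting $w_B\le(B+\kappa c)/n$ and using $n\ge s_{\max}$ gives the claim. ∎

### A.2 Proof of Theorem 2

Let $w^\ast$ be the largest coverage of a tolerant plan of cost at most $B$. It exists because these plans form a compact set, which contains the plan with $m=0$ and $\theta=r$. By Lemma 2, $w^\ast\le w_B$. We first relate the game to $w^\ast$ for every $K$, and then compute $w^\ast$ for $K=2$.

**Lemma 3 (Rounding a Tolerant Plan).** *For every $K\ge2$, we have $\mathrm{WCD}_{B,\alpha}\ge1-\delta-w^\ast$. If $B\ge KL$ and $x_{\min}\ge L$, then $\mathrm{WCD}_{B,\alpha}\le1-\delta-w^\ast+(L+4)/s_{\min}$.*

*Proof.* The lower bound follows from (1). For the upper bound, take a tolerant plan $(m,\theta)$ that attains $w^\ast$, and set

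$$\lambda=1-\frac{KL}B,\qquad n_i=\max\{L,\ \lfloor\lambda s_im_i\rfloor\}.$$

Then $\sum_in_i\le KL+\lambda B=B$. For each $i$, either $n_i=L\le x_{\min}$ or $n_i\le s_im_i$. In both cases, $n_i\theta_i\le x_{i1}$ and $n_i(1-\theta_i)\le x_{i0}$.

We can therefore form $S$ from $k_i$ positive and $n_i-k_i$ negative samples of each group, for any choice of $k_i\in\{\lfloor n_i\theta_i\rfloor,\lceil n_i\theta_i\rceil\}$. Each observed rate moves by at most $1/L\le\alpha/2$. Thus $\hat R=\Delta(S,h^\star)$ is within $\alpha$ of $R$. We choose the roundings as follows.

**Case 1: $R\le\delta$.** Round up in a group with the largest $\theta_i$, and down in a different group with the smallest. Then $R\le\hat R\le R+\alpha$.

**Case 2: $R>\delta$ and $R\ge1/L$.** The two choices of $k_i/n_i$ enclose $\theta_i$ and are at most $R$ apart. One of them therefore lies in $[\min_j\theta_j,\max_j\theta_j]$, and we choose it. Then $R-\alpha\le\hat R\le R$.

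**Case 3: $\delta<R<1/L$.** Round down in every group. Then $\hat R\le R+1/L\le\alpha$, so both $\hat R$ and $\delta$ lie in $[0,\alpha]$.

Since $|R-\delta|\le\alpha$, each case gives $|\hat R-\delta|\le\alpha$. Hence $S\in\mathcal S_{B,\alpha}$.

Finally, $k_i\ge\lambda s_iv_i-2$ and $n_i-k_i\ge\lambda s_iu_i-2$, so $W(S)\ge\lambda w^\ast-4/s_{\min}$. We have $w^\ast\le B/(n-\kappa)$ and $n-\kappa=\min\{n,\,2(n-s_{\max})\}\ge Ks_{\min}$. It follows that $(1-\lambda)w^\ast\le L/s_{\min}$, and (1) completes the proof. ∎

For the rest of this subsection, let $K=2$ and $0<w\le w_B$. Let $\mathcal P_w$ be the set of plans with cost at most $B$ and coverage at least $w$. It is nonempty by Lemma 2.

For $\sigma=+$, we describe a plan by $y=(u_0,v_1)$ and $z=(v_0,u_1)$. For $\sigma=-$, we exchange $y$ and $z$. In both cases $m=y+z$, the coverage is $\min(y_0+y_1,\,z_0+z_1)$, and

$$1-\sigma(\theta_0-\theta_1)\ \ge\ f(y,z).\tag{4}$$

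Equality holds for a suitable choice of the free rates in the groups with $m_i=0$.

**Lemma 4 (Candidates Suffice).** *The minimum of $f$ over $F=\{(y,z)\in T\times Q:n_0+n_1\le B\}$ exists and equals $\Lambda_\sigma(w)$.*

*Proof.* The set $F$ is compact. It is nonempty, since we can lower $y$ in any plan of $\mathcal P_w$ until $y_0+y_1=w$. With the convention $0/0=0$, the function $f$ is lower semicontinuous, nonincreasing in $z$, and concave in $y$. Its minimizers therefore form a nonempty compact set. Every candidate lies in $F$, so it suffices to find a minimizer that is a candidate.

If some minimizer has $z$ at a vertex of $Q$, concavity in $y$ gives a minimizer of Type II. Assume that no minimizer does.

Start from any minimizer and move $z$ toward the vertex $c^{-\sigma}$. This does not increase $f$, so the cost must reach $B$ before $z$ reaches that vertex. Among the minimizers of cost exactly $B$, choose $(y,z)$ of largest Euclidean norm. It is not the midpoint of two other minimizers of cost $B$.

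We claim that $y$ is an endpoint of $T$. Suppose not. Then $y_0,y_1>0$, and $y+\varepsilon(1,-1)\in T$ for small $|\varepsilon|$. The edges of $Q$ have directions $(1,-1)$, $(0,1)$ and $(1,0)$. Since $z$ is not a vertex, it can move both ways within $Q$ along at least one of these directions.

**Case 1: direction $(1,-1)$.** Add $\varepsilon(1,-1)$ to $y$ and subtract it from $z$. This fixes $m$ and the cost, and $f$ is affine in $\varepsilon$.

**Case 2: direction $(0,1)$.** Let $\rho=s_0/s_1$. Add $\varepsilon(1,-1)$ to $y$, and add $\varepsilon(1-\rho)$ to $z_1$. Then $m$ becomes $(m_0+\varepsilon,\ m_1-\rho\varepsilon)$, so the cost is fixed. With $A=y_1-m_1/\rho$, we have

$$f=1+\frac1\rho-\frac{z_0}{m_0+\varepsilon}+\frac{A}{m_1-\rho\varepsilon}.$$

The derivative vanishes at the minimum $\varepsilon=0$. This gives $z_0/m_0^2+\rho A/m_1^2=0$, and so $A\le0$. Hence $f$ is concave in $\varepsilon$.

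**Case 3: direction $(1,0)$.** This is Case 2 with the groups exchanged.

In each case, $f$ is concave on a small interval and has an interior minimum, so it is constant there. This contradicts the choice of $(y,z)$ and proves the claim.

Now fix this endpoint $y$, and put $a_i=s_iy_i$. On the points of $Q$ with $n_0+n_1=B$,

$$f=\frac{a_0}{n_0}+\frac{a_1}{B-n_0},$$

where a term with $a_i=0$ vanishes. The $a_i$ are not both zero. This function strictly decreases up to $n_0=B\sqrt{a_0}/(\sqrt{a_0}+\sqrt{a_1})$ and strictly increases afterward. The feasible values of $n_0$ form an interval, so $(y,z)$ is of Type I. ∎

**Lemma 5 (Attainable Gaps).** *The values of $\theta_0-\theta_1$ on $\mathcal P_w$ form the interval $[\Lambda_-(w)-1,\ 1-\Lambda_+(w)]$.*

*Proof.* Lowering $y$ until $y_0+y_1=w$ increases neither $f$ nor the cost. By (4) and Lemma 4, the minimum of $1-\sigma(\theta_0-\theta_1)$ on $\mathcal P_w$ is therefore $\Lambda_\sigma(w)$. This identifies the two extreme values.

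It remains to show that $\mathcal P_w$ is path connected. Take two plans $(m,\theta)$ and $(m',\theta')$ in it. By moving free rates continuously, we can arrange that $\theta_i=\theta_i'$ whenever $m_im_i'=0$. Now interpolate $(u,v)$ linearly. Keep $\theta_i$ constant in those groups, and set $\theta_i=v_i/(u_i+v_i)$ in the others. This path is continuous. It stays in $\mathcal P_w$ because the constraints are linear inequalities in $(u,v)$. ∎

*Proof of Theorem 2.* By Lemma 5, the reported gaps $|\theta_0-\theta_1|$ on $\mathcal P_w$ form the interval

$$\Big[\big(\max_\sigma\Lambda_\sigma(w)-1\big)_+,\ \ 1-\min_\sigma\Lambda_\sigma(w)\Big].$$

This interval meets $[\delta-\alpha,\delta+\alpha]$ exactly when (2) holds. Thus, for $0<w\le w_B$, condition (2) is equivalent to $w\le w^\ast$. It also holds at $w=0$. Hence $w_{B,\alpha}=w^\ast$, and Lemma 3 gives both bounds. The functions $\Lambda_\sigma$ are nondecreasing because $\mathcal P_w$ shrinks as $w$ grows. ∎

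**Remark 1 (Order of the Rounding Term).** Let $s_0=s$, $s_1=2s$, $\alpha\le1/8$, $\delta=1/2-2\alpha$ and $\alpha^{-2}\le B\le x_{\min}$. Section A.3 gives $w^\ast=B/(2s)$. Consider a set $S\in\mathcal S_{B,\alpha}$ with $n_1$ samples from group 1.

If $n_1\ge1/(4\alpha)$, we use $W(S)\le(m_0+m_1)/2\le w^\ast-n_1/(4s)$.

Otherwise, $\theta_1\in\{0,1\}\cup(4\alpha,1-4\alpha)$. The requirement $1/2-3\alpha\le|\theta_0-\theta_1|\le1/2-\alpha$ then forces $|\theta_0-1/2|\ge\alpha$. Thus $W(S)\le(1/2-\alpha)m_0+m_1\le w^\ast-\alpha(B-n_1)/s$.

In both cases, $W(S)\le w^\ast-1/(16\alpha s)$.

### A.3 Proof of Theorem 3

*Proof.* By Lemma 3, it suffices to show that $w^\ast\le B/\Gamma$, with equality when $B\le x_{\min}$.

Take a tolerant plan with coverage at least $w>0$. Choose $i\ne j$ with $\theta_i-\theta_j=R\ge\tau$. Then

$$w\le m_i(1-\theta_i)+m_j\theta_j\le(1-\tau)\max_km_k,$$

so $\max_km_k\ge(1+\omega)w$. Let $i_0$ and $e$ be as in Lemma 1. Since $i_0$ minimizes $m$, the maximum is attained at some $i_1\ne i_0$. The cost is therefore at least

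$$w\big[s_{i_0}(1-e)+(n-s_{i_0})(1+e)+s_{i_1}(\omega-e)_+\big]\ \ge\ \Gamma w.\tag{5}$$

For the converse, let $B\le x_{\min}$ and $w=B/\Gamma$. The function that defines $\Gamma$ is affine on $[\omega,1]$ when $\omega<1$. It therefore has a minimizer with $e\le\omega$ or with $e=1$.

**Case 1: $e\le\omega$.** Let $g'\ne g$ be a smallest group. Set $\theta_g=0$ and

$$(u_g,v_g)=((1-e)w,\,0),\qquad(u_{g'},v_{g'})=(w,\,\omega w),\qquad(u_i,v_i)=(w,\,ew)\ \text{ otherwise}.$$

The coverage is at least $w$, and the cost is $\Gamma w$. The largest observed rate is $\omega/(1+\omega)=\tau$, so $R=\tau$.

**Case 2: $e=1>\omega$.** Here $\tau<1/2$. Set $m_g=0$ and $\theta_g=1/2-\tau$, and set $(u_i,v_i)=(w,w)$ for $i\ne g$. The coverage is $w$, the cost is $2(n-s_{\max})w=\Gamma w$, and $R=\tau$.

In both cases the cost is $B\le x_{\min}$, so no count $s_iu_i$ or $s_iv_i$ exceeds its limit. We have a tolerant plan, and hence $w^\ast=B/\Gamma$.

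For $K=2$, the function that defines $\Gamma$ is nonincreasing in $e$. Taking $e=1$ gives $\Gamma=s_{\min}\max\{2,\ 1/(1-\tau)\}$, which yields the stated form. ∎

### A.4 Proof of Proposition 1

*Proof.* Consider a balanced set with $\ell'\le\ell$ samples from each group. Suppose that $k$ of its samples lie in $X_{00}\cup X_{11}$. Then

$$\Delta(S,h^\star)=|1-k/\ell'|,\qquad sW(S)=\min(k,\ 2\ell'-k)=\ell'\big(1-\Delta(S,h^\star)\big).$$

Tolerance implies that the integer $sW(S)$ is at most $\ell(1-\tau)$. It is also at most $N$. Therefore

$$sW(S)\le k^\ast:=\min\{N,\ \lfloor\ell(1-\tau)\rfloor\}.$$

Conversely, with $\ell'=\ell$, the attainable values of $k$ are all the integers between

$$k_-=(\ell-x_{01})_++(\ell-x_{10})_+\qquad\text{and}\qquad k_+=\min(\ell,x_{00})+\min(\ell,x_{11}).$$

Since $\ell\le s$, we have $k_-\le\ell x_{00}/s+\ell x_{11}/s=\ell(1-\delta)\le N$. Hence

$$k_-\le\lfloor\ell(1-\delta)\rfloor\le k^\ast\le\min(\ell,N)\le k_+.$$

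So there is a balanced set with $k=k^\ast$. Its reported gap $1-k^\ast/\ell$ lies in $[\tau,\ \delta+1/\ell]\subseteq[\delta-\alpha,\ \delta+\alpha]$, and its coverage is $k^\ast/s$. By (1), the value of the game is $(N-k^\ast)/s$. ∎

### A.5 Proof of Equation (3)

*Proof.* For $0<w\le2Y$, put $\bar y=(\min(w,Y),\ (w-Y)_+)$ and $M=\sqrt{\bar y_0}+\sqrt{\bar y_1}$. We show that the least cost of a tolerant plan with coverage at least $w$ is $sM^2/(1-\tau)$.

For $w\le Y$, the lower bound is (5), since $\Gamma=s/(1-\tau)$.

Now let $w>Y$. By (4), a tolerant plan has $f(y,z)\le1-\tau\le1/2$ for some sign $\sigma$. For $\sigma=-$ we have $z_i\le Y$, which gives $f\ge w/(w+Y)>1/2$. Thus $\sigma=+$, so $y_i\le Y$ and $y_0+y_1\ge w$. The square root is increasing and concave, so $\sqrt{y_0}+\sqrt{y_1}\ge M$. By the Cauchy–Schwarz inequality,

$$M^2\le f(y,z)\,(m_0+m_1)\le(1-\tau)(m_0+m_1).$$

This is the required lower bound on the cost.

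For the upper bound, take $\sigma=+$, $y=\bar y$ and $m_i=M\sqrt{\bar y_i}/(1-\tau)$, with $\theta_1=0$ if $m_1=0$. The cost is $sM^2/(1-\tau)$, and $\theta_0-\theta_1=\tau$. Since $1/2\le\tau\le\delta$,

$$\bar y_i\ \le\ z_i=\frac{\tau\bar y_i+\sqrt{\bar y_0\bar y_1}}{1-\tau}\ \le\ Y\,\frac{1+\delta}{1-\delta}=1-Y.$$

This is therefore a tolerant plan with coverage $w$.

Hence $w_{B,\alpha}$ is the largest $w\le2Y$ with $M^2\le b$. It equals $b$ for $b\le Y$, equals $Y+(\sqrt b-\sqrt Y)^2$ for $Y\le b\le4Y$, and equals $2Y$ afterward. Subtracting from $1-\delta=2Y$ gives (3). ∎
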